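# The optimal exponent for sampling with Langevin dynamics in the non-convex setting

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study Langevin Monte Carlo for potentials that have an $M$-Lipschitz gradient and are $m$-strongly convex at distances larger than $R$. We prove that accuracy $\varepsilon$ in the 2-Wasserstein distance is reached after $e^{cMR^2}\sqrt d/\varepsilon$ iterations with $c=\frac{3}{32}(1-m/M)^2$, up to logarithms and factors polynomial in $M/m$ and $MR^2$. No third derivative is assumed. For $d\ge2$, $M\ge 2m$ and small $\varepsilon$ we prove a matching lower bound, so the constant $c$ and the powers of $d$ and $\varepsilon$ are simultaneously optimal.

**Keywords:** Langevin diffusion; sampling; Wasserstein distance; lower bound

**2010 MR Subject Classification:** 60H10; 65C30; 65C05

## 1 Introduction

Let $\pi$ be a probability measure on $\mathbb R^d$ with density proportional to $e^{-U}$. It is invariant for the overdamped Langevin diffusion
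$$dX_t=-\nabla U(X_t)\,dt+\sqrt2\,dB_t. \tag{1.1}$$
Langevin Monte Carlo (LMC) with step size $h$ freezes the drift between grid points:
$$dY_t=-\nabla U(Y_{\underline t})\,dt+\sqrt2\,dB_t,\qquad \underline t=h\lfloor t/h\rfloor. \tag{1.2}$$
Write $p^{(n)}$ for the law of $Y_{nh}$. We ask how many iterations are needed to ensure $W_2(p^{(n)},\pi)\le\varepsilon$.

For strongly convex $U$, bounds of order $d/\varepsilon^2$ are due to Dalalyan [1] in total variation and to Durmus and Moulines [2] in $W_2$. Li, Zha and Tao [3] reached $\sqrt d/\varepsilon$ under a condition on third derivatives. Pedrotti and Whalley [4] recently removed that condition.

When $U$ is strongly convex only at distances larger than $R$, Eberle [5] proved that (1.1) relaxes on a time scale whose exponential factor is at most $e^{MR^2/8}$. For LMC, Cheng et al. [6] obtained $e^{cMR^2}d/\varepsilon^2$ iterations in $W_1$, and Majka, Mijatović and Szpruch [7] gave bounds in $W_2$. The main theorem of Huang [8, Theorem 3.3] states a bound of order $e^{MR^2/2}d/\varepsilon^2$ in $W_2$.

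Under a log-Sobolev inequality with constant $C_{\rm LS}$, the analysis of Vempala and Wibisono [9] gives order $C_{\rm LS}^3M^2d/\varepsilon^2$ in $W_2$, and Yang and Wang [10] obtain order $\sqrt d/\varepsilon$ with additional smoothness. Lu [11] proves dimension-free $W_p$ contraction for the diffusion. Daeijavad and Asoodeh [12] find the sharp exponent for the convergence of projected LMC to its own stationary law, a problem in which the discretization bias plays no role.

We address two questions. Does order $\sqrt d/\varepsilon$ hold under the assumptions of [6, 8] alone? If so, what is the smallest possible constant in the exponent? Put
$$\kappa=\frac Mm,\qquad \beta=\frac{(M-m)^2R^2}{16M}\le\frac{MR^2}{16}.$$
Theorem 3.5 shows that, up to logarithms and a power of $1+MR^2$,
$$n=\kappa^2\,e^{3\beta/2}\,\frac{\sqrt d}{\sqrt m\,\varepsilon}$$
iterations suffice. Compared with [8], $d/\varepsilon^2$ becomes $\sqrt d/\varepsilon$ and the constant $1/2$ becomes $\frac3{32}(1-1/\kappa)^2$. Theorem 3.6 shows that the product $e^{3\beta/2}\sqrt d/\varepsilon$ is necessary for LMC at small $\varepsilon$.

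The relaxation time is about $e^\beta$. Adding up first-order local errors over that time would lead to $e^{2\beta}$ in the iteration count. We save a factor $e^{\beta/2}$ because the leading error of LMC has a gradient structure, so slow mixing does not amplify it. For smooth potentials this leading term is known from asymptotic expansions [13, 14]. Our main task is to bound the remainder with only a Lipschitz gradient, and with the right dependence on both the dimension and the relaxation time.

## 2 Notations, Definitions and Assumptions

The assumptions are those of [6, 8], with $M$ the Lipschitz constant of the gradient.

**(A1)** $U\in C^1(\mathbb R^d)$ and $|\nabla U(x)-\nabla U(y)|\le M|x-y|$ for all $x,y$.

**(A2)** $\nabla U(0)=0$.

**(A3)** $\langle\nabla U(x)-\nabla U(y),x-y\rangle\ge m|x-y|^2$ whenever $|x-y|>R$, where $m,R>0$.

From now on $c,C$ denote positive universal constants that may change from line to line.

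We make two reductions. First, rescaling replaces $(M,m,R,h,\varepsilon)$ by $(1,m/M,\sqrt MR,Mh,\sqrt M\varepsilon)$. So **$M=1$ except in the statements of the two theorems**. Second, we assume that $U$ is smooth, with bounded derivatives of each order at least two. Convolution with a compactly supported mollifier preserves (A1) and (A3), and subtracting a linear function restores (A2). The gradients converge uniformly, so $\pi$ and, for fixed $h,n$, the law $p^{(n)}$ converge in $W_2$. No estimate below depends on derivatives of $U$ of order above two.

Write $H=\nabla^2U$, $L=\Delta-\nabla U\cdot\nabla$ and $P_t=e^{tL}$. These operators act on vector fields componentwise. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\pi)$, with the Hilbert–Schmidt norm for matrices, and ${\rm sd}(g)=\|g-\pi(g)\|$. For random vectors, $\|\cdot\|_q$ is the $L^q$ norm.

A *test function* is a smooth function whose derivatives all grow at most polynomially. Test functions are dense and invariant under $L$ and $P_t$, so they form a core for every power of $L$. They satisfy the commutation and Bochner identities
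$$L\nabla\varphi=\nabla L\varphi+H\nabla\varphi,\qquad \|L\varphi\|^2=\|\nabla^2\varphi\|^2+\langle\nabla\varphi,H\nabla\varphi\rangle. \tag{2.1}$$

Set $D=R+\sqrt\kappa$ and $\tau=e^{\beta+1}D^2$. Define the auxiliary functions
$$k(r)=\begin{cases}\max\{-r,\ r-(1-m)R\},&r\le R,\\ mr,&r>R,\end{cases}\qquad F(r)=\int_0^r\exp\Big(-\frac14\int_0^u\big(D^{-1}-k(z)\big)_+dz\Big)du .$$

**Lemma 2.1** The following hold.

(F1) $\langle\nabla U(x)-\nabla U(y),x-y\rangle\ge rk(r)$, where $r=|x-y|$.

(F2) $e^{-\beta-1}\le F'\le1$.

(F3) $4F''-kF'\le-F/\tau$.

**Proof of Lemma 2.1** (F1) Only the bound $r-(1-m)R$ for $0<r\le R$ needs proof. Let $e=(x-y)/r$ and $x'=y+Re$. By (A3) and continuity, $\langle\nabla U(x')-\nabla U(y),e\rangle\ge mR$. By (A1), $\langle\nabla U(x')-\nabla U(x),e\rangle\le R-r$. Subtract the two inequalities.

(F2) We have $k(r)\ge1/D$ for $r\ge D$, and $\frac14\int_0^\infty k_-=\beta$. So the exponent in $F'$ lies in $[-\beta-\frac14,0]$.

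(F3) The left side equals $-\max\{D^{-1},k\}F'$. Now use $\max\{D^{-1},k(r)\}\ge r/D^2$, (F2) and $F(r)\le r$. ∎

The leading error of LMC will be described by the function
$$\rho=LU+\tfrac12|\nabla U|^2=\tfrac12(\Delta U+LU).$$
The bounds in the next lemma contain no factor exponential in $R^2$.

**Lemma 2.2** Every probability density $f\in L^2(\pi)$ satisfies
$$W_2^2(f\pi,\pi)\le C\kappa(1+R^2)\|f-1\|. \tag{2.2}$$
Moreover, ${\rm sd}(\rho)\le C\sqrt{\kappa(1+R^2)d}$.

**Proof of Lemma 2.2** By (F1), with $r=|x-y|$,
$$\frac{U(x)+U(y)}2-U\Big(\frac{x+y}2\Big)\ge\frac14\int_0^rk\ge\frac{mr^2}8-\frac{R^2}4 .$$
The entropy $\int\nu\log\nu\,dx$ is convex along $W_2$ geodesics [15], and the midpoint of a geodesic has nonnegative relative entropy with respect to $\pi$. Therefore
$$W_2^2(\nu_1,\nu_2)\le4\kappa\big({\rm KL}(\nu_1|\pi)+{\rm KL}(\nu_2|\pi)\big)+2\kappa R^2. \tag{2.3}$$

Let $a=\|f-1\|>0$, $t=\pi((f-1)_+)\le a$ and $\nu_\pm=t^{-1}(f-1)_\pm\pi$. Jensen's inequality gives ${\rm KL}(\nu_\pm|\pi)\le2\log(a/t)$. Leaving the common mass in place, we get
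$$W_2^2(f\pi,\pi)\le tW_2^2(\nu_+,\nu_-)\le16\kappa t\log(a/t)+2\kappa R^2t,$$
which implies (2.2).

The function $u=|\nabla U|$ is 1-Lipschitz. Let $u_0$ be its median. Following Marton's argument, apply (2.3) to $\pi$ conditioned on $\{u\le u_0\}$ and on $\{u\ge u_0+t\}$, and likewise for the lower tail. This yields
$$\pi(|u-u_0|\ge t)\le4e^{R^2/2-t^2/(4\kappa)},$$
so the $L^4(\pi)$ norm of $u-u_0$ is at most $C\sqrt{\kappa(1+R^2)}$. Integration by parts gives $\pi(u^2)\le d$ and $\pi(u^4)\le d(d+2)$. Hence $\|u^2-u_0^2\|\le C\sqrt{\kappa(1+R^2)d}$ by Hölder's inequality. Finally, $\|LU\|^2\le2d$ by (2.1). ∎

For $q\ge2$ put $b^2=\kappa(4R^2+2qd)$. Call the law of a random vector $\xi$ *tame* if $\|\xi\|_q\le b$.

**Lemma 2.3** (i) If $N_t=N_0+\int_0^tA_u\,dB_u$ and $|A_u|_{\rm HS}\le a$, then $\|N_t\|_q^2\le\|N_0\|_q^2+qa^2t$.

(ii) The measure $\pi$ and the point masses at $|x|\le R$ are tame. If $h\le m$, an LMC step preserves tameness.

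(iii) Suppose that
$$dZ_u=(-\nabla U(Z_u)+v_u)\,du+\sqrt2\,dB_u, \tag{2.4}$$
where the control $v$ is progressively measurable and $\int_0^t|v_u|^2du\le a^2$ almost surely. Then
$$\chi^2\big({\rm Law}(Z_t)\,|\,{\rm Law}(Z_0)P_t\big)\le e^{a^2/2}-1.$$

**Proof of Lemma 2.3** (i) Itô's formula gives $\frac d{dt}\mathbb E|N_t|^q\le\frac{q(q-1)}2a^2\|N_t\|_q^{q-2}$. Integrate this inequality.

(ii) The assumptions imply $\langle x,\nabla U(x)\rangle\ge m|x|^2-2R^2$. The claim for $\pi$ follows from
$$\pi\big(|x|^{q-2}\langle x,\nabla U\rangle\big)=(d+q-2)\,\pi(|x|^{q-2}).$$
For $h\le m$ we have $|x-h\nabla U(x)|^2\le(1-mh)|x|^2+4hR^2$. By (i), a tame initial law gives $\|Y_h\|_q^2\le(1-mh)b^2+4hR^2+2qdh=b^2$.

(iii) Let $\mathcal E=\exp(-\frac1{\sqrt2}\int_0^t v\cdot dB-\frac14\int_0^t|v|^2du)$. Under $\mathbb P'=\mathcal E\,\mathbb P$, the process $Z$ solves (1.1) with the same initial law. Also $1+\chi^2(\mathbb P|\mathbb P')=\mathbb E\,\mathcal E^{-1}\le e^{a^2/2}$. Passing to the law of $Z_t$ cannot increase $\chi^2$. ∎

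## 3 Main Result

We start with the continuous process. The proof is the reflection coupling argument of [5]. The profile $k$ uses the upper Hessian bound as well as the lower one, which replaces the exponent $R^2/8$ by $\beta$.

**Proposition 3.1** The spectral gap of $-L$ is at least $1/\tau$. For $t\ge1$,
$${\rm TV}(P_t(x,\cdot),\pi)\le Ce^{\beta-t/\tau}(|x|+b). \tag{3.1}$$

**Proof of Proposition 3.1** Under reflection coupling, (F1) shows that the distance $r_t$ between two solutions satisfies $dr_t\le-k(r_t)dt+2\sqrt2\,dW_t$ until they meet, where $W$ is a real Brownian motion. By (F3), $\mathbb EF(r_t)\le e^{-t/\tau}F(r_0)$. By (F2),
$$W_1(P_t(x,\cdot),P_t(y,\cdot))\le e^{\beta+1-t/\tau}|x-y|. \tag{3.2}$$
Thus ${\rm sd}(P_tg)=O(e^{-t/\tau})$ for each Lipschitz $g$. The spectral measure of $g-\pi(g)$ is therefore supported in $[1/\tau,\infty)$, and the gap follows by density.

If $X_0=x$, then $X_t+(1-t)(y-x)$ solves (2.4) on $[0,1]$, starts at $y$, ends at $X_1$, and has $|v|\le2|x-y|$. Lemma 2.3(iii) gives ${\rm TV}(P_1(x,\cdot),P_1(y,\cdot))\le C|x-y|$. Combine this with (3.2) at time $t-1$ and integrate over $y\sim\pi$. ∎

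Next we bound the local error. For a stationary start, the corresponding $L^2$ cancellation was found in [4] by means of a discrete Poisson equation. We need high moments and general starting points, and we use the forward–backward martingale method of Lyons and Zheng [16].

**Proposition 3.2** Let $X$ and $Y$ solve (1.1) and (1.2) with the same Brownian motion and the same tame initial value. Put $E_t=\int_0^t(\nabla U(X_u)-\nabla U(X_{\underline u}))du$. At grid times $t\le1$,
$$\|E_t\|_q+\|Y_t-X_t\|_q\le Chb\sqrt t,\qquad\|Y_t-X_t-E_t\|_q\le Chb\,t^{3/2}.$$

**Proof of Proposition 3.2** Condition on $X_0=x$. Let $p_u$ be the smooth positive density of $X_u$, and let $S_u=\nabla\log p_u(X_u)$. For a fixed vector $e$, apply Girsanov's theorem to the shifted path $X_a+\epsilon(a/u)e$, $0\le a\le u$, and differentiate at $\epsilon=0$. This gives the integration by parts formula (see [17])
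$$\mathbb E\,\partial_eg(X_u)=\mathbb E\Big[g(X_u)\frac1{\sqrt2\,u}\int_0^u\big(e+aH(X_a)e\big)\cdot dB_a\Big],\qquad g\in C_c^\infty.$$
Hence
$$S_u=-\frac1{\sqrt2\,u}\,\mathbb E\Big[\int_0^u(I+aH(X_a))\,dB_a\,\Big|\,X_u\Big].$$
By Lemma 2.3(i), $\|S_u\|_q\le C\sqrt{qd/u}$ for $u\le1$. Grönwall's inequality also gives $\|\nabla U(X_u)\|_q\le\|X_u\|_q\le C(|x|+\sqrt{qd})$.

By the time reversal theorem [18], $\bar X_a=X_{t-a}$ solves
$$d\bar X_a=(\nabla U+2\nabla\log p_{t-a})(\bar X_a)\,da+\sqrt2\,d\bar B_a$$
on $[0,t)$, for a Brownian motion $\bar B$ of the reversed filtration. The bound on $S_u$ makes the drift integrable up to $a=t$.

Apply Itô's formula to $\nabla U$ in both time directions and take half the difference. The terms containing $\nabla\Delta U$ cancel, and for $0\le u'\le u\le t$,
$$\begin{aligned}\nabla U(X_u)-\nabla U(X_{u'})={}&-\int_{u'}^uH(X_a)\big(\nabla U(X_a)+S_a\big)da\\&+\frac1{\sqrt2}\int_{u'}^uH(X_a)\,dB_a-\frac1{\sqrt2}\int_{t-u}^{t-u'}H(\bar X_a)\,d\bar B_a.\end{aligned}$$
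Take $u'=\underline u$ and integrate over $u\in[0,t]$. By Fubini's theorem, $E_t$ is the sum of the same three integrals over $[0,t]$, each with a deterministic weight in $[0,h]$. Since $|H|_{\rm op}\le1$ and $|H|_{\rm HS}\le\sqrt d$, we obtain $\|E_t\|_q\le Ch(\sqrt{qdt}+t|x|)$. Averaging over $x$ gives $\|E_t\|_q\le Chb\sqrt t$.

Finally,
$$Y_t-X_t-E_t=-h\sum_{ih<t}\big(\nabla U(Y_{ih})-\nabla U(X_{ih})\big).$$
The other two bounds follow from (A1) and the discrete Grönwall inequality. ∎

We now group the steps into blocks. For $h\le1$ set
$$q=C_0\Big(1+R^2+\log\frac{\kappa d}h\Big),\qquad\delta=C_1hq\sqrt{\kappa d}, \tag{3.3}$$
where $C_0,C_1$ are sufficiently large universal constants. In Propositions 3.3 and 3.4 we assume
$$\delta\sqrt\tau\le1/10. \tag{3.4}$$
This implies $h\le m$. The definition of $\delta$ and Lemma 2.2 give $hb\le\delta$ and $h\,{\rm sd}(\rho)\le\delta$. Choose a block length $s=2^Jh$, with $J\in\mathbb N$, such that
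$$\delta+16\delta^2\tau\le s<2(\delta+16\delta^2\tau). \tag{3.5}$$
Then $s\le1/2$ and $J+1\le q$. Let $Q$ be the kernel of $2^J$ LMC steps, and write $P=P_s$.

The next proposition replaces $Q$ by an almost identical kernel that acts well on $L^2(\pi)$. Absorbing local errors into a change of drift is in the spirit of Altschuler and Chewi [19].

**Proposition 3.3** There is a Markov kernel $K$ with the following properties.

(K1) $\chi^2(K(x,\cdot)\,|\,P(x,\cdot))\le\delta^2$ for every $x$.

(K2) $\int{\rm TV}(K(x,\cdot),Q(x,\cdot))\,\mu(dx)\le e^{-q}$ for every tame $\mu$.

(K3) For every $\varphi$ in the domain of $(-L)^{3/2}$,
$$\Big|\pi\big((K-P)\varphi\big)-\frac{sh}2\langle\rho,L\varphi\rangle\Big|\le C\delta s^{3/2}\big(\|\nabla\varphi\|+\|\nabla L\varphi\|\big).$$

**Proof of Proposition 3.3** *Construction.* Put $t_j=s(1-2^{-j})$ for $0\le j\le J$, $t_{J+1}=s$, and $\ell_j=t_{j+1}-t_j$. All the $t_j$ are grid times, $\ell_J=h$, and $\ell_{j-1}\le2\ell_j$.

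Run $Y$ from $x$. For $j<J$, let $X^j$ solve (1.1) on $[t_j,t_{j+1}]$, starting from $Y_{t_j}$ and using the same Brownian motion. On the last interval let $X^J=Y$. Put $e_0=0$ and $e_j=X^{j-1}_{t_j}-Y_{t_j}$ for $1\le j\le J$. Define
$$Z_t=X_t^j+\frac{t_{j+1}-t}{\ell_j}\,e_j,\qquad t\in[t_j,t_{j+1}].$$
This process is continuous and adapted, with $Z_0=x$ and $Z_s=Y_s$. It solves (2.4) with a control satisfying, on the $j$th interval,
$$|v_t|\le2|e_j|/\ell_j+\mathbf 1_{\{j=J\}}|Y_t-Y_{t_J}|.$$
Switch off $v$ when $\int_0^t|v_u|^2du$ reaches $\delta^2$. Let $\tilde Z$ solve (2.4) from $x$ with this stopped control $\tilde v$, and let $K(x,\cdot)$ be the law of $\tilde Z_s$.

(K1) This follows from Lemma 2.3(iii).

(K2) Let $x$ have a tame law. Then each $Y_{t_j}$ is tame, so Proposition 3.2 gives $\|e_j\|_q^2\le Ch^2b^2\ell_j$. On the last interval, $\|Y_t-Y_{t_J}\|_q^2\le Chb^2$. For $C_1$ large it follows that
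$$\Big\|\int_0^s|v_t|^2dt\Big\|_{q/2}\le C(J+1)h^2b^2\le e^{-2}\delta^2.$$
By Markov's inequality, the event $\mathcal B=\{\int_0^s|v_t|^2dt>\delta^2\}$ has probability at most $e^{-q}$. Outside $\mathcal B$ we have $\tilde Z_s=Y_s$.

(K3) By (K1), $K$ is bounded on $L^2(\pi)$, so it suffices to treat test functions. Take $x\sim\pi$, and let $X$ solve (1.1) from $x$ with the same Brownian motion. Then $\pi((K-P)\varphi)=\mathbb E[\varphi(\tilde Z_s)-\varphi(X_s)]$.

Grönwall's inequality gives $|\tilde Z_t-X_t|\le2\delta\sqrt s$ almost surely on $[0,s]$. For $a\in[0,1]$, the process $X+a(\tilde Z-X)$ solves (2.4) with a control bounded by $|\tilde v|+\frac12|\tilde Z-X|$. By Lemma 2.3(iii), its density at time $s$ has $L^2(\pi)$ norm at most $C$. Taylor's formula and the Cauchy–Schwarz inequality now give
$$\big|\mathbb E[\varphi(\tilde Z_s)-\varphi(X_s)-\nabla\varphi(X_s)\cdot(\tilde Z_s-X_s)]\big|\le C\delta^2s\|\nabla^2\varphi\|.$$
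This is within the claimed error, by (2.1), $\|L\varphi\|^2\le\|\nabla\varphi\|\,\|\nabla L\varphi\|$ and $\delta\le\sqrt s$.

Use Proposition 3.2 outside $\mathcal B$ and Hölder's inequality on $\mathcal B$. Since $e^{-q/4}\le h\le s$,
$$\|\tilde Z_s-X_s-E_s\|_2\le C\delta s^{3/2}+C\delta\sqrt s\,e^{-q/4}\le C\delta s^{3/2}.$$
So we may replace $\tilde Z_s-X_s$ by $E_s$ at a cost of $C\delta s^{3/2}\|\nabla\varphi\|$.

By stationarity, $\mathbb E[\nabla\varphi(X_s)\cdot E_s]=\langle\nabla U,\gamma(-L)\nabla\varphi\rangle$, where
$$\gamma(\lambda)=\int_0^se^{-\lambda u}du-h\sum_{i=1}^{s/h}e^{-\lambda ih}=h(1-e^{-\lambda s})\Big(\frac1{\lambda h}-\frac1{e^{\lambda h}-1}\Big).$$
The last factor lies in $[0,\frac12]$ and equals $\frac12+O(\lambda h)$. Therefore
$$|\gamma(\lambda)-sh\lambda/2|\le Csh\lambda\min\{1,\lambda s\}\le Chs^{3/2}\lambda^{3/2}.$$
By the spectral theorem and (2.1), replacing $\gamma(-L)$ by $-\frac{sh}2L$ costs at most
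$$Chs^{3/2}\|(-L)^{1/2}\nabla U\|\,\|L\nabla\varphi\|\le Chs^{3/2}\sqrt d\,\big(\|\nabla L\varphi\|+\|\nabla\varphi\|\big).$$
Finally, $H\nabla U=\frac12\nabla|\nabla U|^2$ is a gradient. So (2.1) and integration by parts yield
$$\langle\nabla U,-L\nabla\varphi\rangle=-\langle\nabla U,\nabla L\varphi\rangle-\tfrac12\langle\nabla|\nabla U|^2,\nabla\varphi\rangle=\langle\rho,L\varphi\rangle.\qquad∎$$

We can now describe the long-run law of LMC.

**Proposition 3.4** There is a probability measure $\tilde\pi=f\pi$ with the following properties.

(i) $\|f-1\|\le C(\delta+\delta^2\tau)$.

(ii) If $\delta\tau\le1$, every test function $g$ satisfies
$$\Big|\tilde\pi(g)-\pi(g)+\frac h2{\rm Cov}_\pi(\rho,g)\Big|\le C\delta^{3/2}\big(\sqrt\tau\,\|g\|+\|\nabla g\|\big).$$

(iii) If $p^{(0)}$ is tame and $nh\ge10\tau q$, then $W_2(p^{(n)},\tilde\pi)\le h$.

**Proof of Proposition 3.4** By (K1) and the Cauchy–Schwarz inequality,
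$$(K\psi)^2\le(1+\delta^2)P(\psi^2),\qquad\|(K-P)\psi\|^2\le\delta^2\big(\|\psi\|^2-\|P\psi\|^2\big). \tag{3.6}$$
Suppose that $\pi(\psi)=0$ and $\|\psi\|=1$, and put $z=1-\|P\psi\|^2$. Proposition 3.1 and (3.5) give $z\ge s/\tau\ge16\delta^2$. Thus
$${\rm sd}(K\psi)\le\sqrt{1-z}+\delta\sqrt z\le1-\frac z4\le1-\frac s{4\tau}. \tag{3.7}$$
Since $K1=1$, the adjoint of $K$ is a strict contraction on the closed set of probability densities in $L^2(\pi)$. Let $f$ be its fixed point, so that $\tilde\pi K=\tilde\pi$.

*Proof of (i) and (ii).* Let $g\in L^2(\pi)$ have mean zero, and put $\varphi=(I-P)^{-1}g$. Invariance of $\tilde\pi$ gives
$$\langle f-1,g\rangle=\pi\big((K-P)\varphi\big)+\langle f-1,(K-P)\varphi\rangle. \tag{3.8}$$
By (3.6), the spectral gap and (3.5),
$$\|(K-P)\varphi\|\le\delta\,\langle g,(I+P)(I-P)^{-1}g\rangle^{1/2}\le2\delta\sqrt{\tau/s}\,\|g\|\le\tfrac12\|g\|. \tag{3.9}$$

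Split $g=g_1+g_2$ and $\varphi=\varphi_1+\varphi_2$ according to the spectral intervals $[1/\tau,1/s]$ and $(1/s,\infty)$ of $-L$. For the high part, $\|\varphi_2\|\le2\|g_2\|$, so (3.6) gives $|\pi((K-P)\varphi_2)|\le2\delta\|g_2\|$. For the low part, the inequalities $1\le z/(1-e^{-z})\le1+z$ on $(0,1]$ give
$$s\|\nabla\varphi_1\|\le2\sqrt\tau\|g\|,\qquad s\|\nabla L\varphi_1\|\le2\|\nabla g_1\|,\qquad\|sL\varphi_1+g_1\|\le\sqrt s\,\|\nabla g_1\|.$$
Both $\|g_2\|$ and $\sqrt s\|\nabla g_1\|$ are at most $\min\{\|g\|,\sqrt s\|\nabla g\|\}$, where $\|\nabla g\|=\infty$ is allowed. Applying (K3) to $\varphi_1$ and using $h\,{\rm sd}(\rho)\le\delta$, we obtain
$$\Big|\pi\big((K-P)\varphi\big)+\frac h2\langle\rho,g\rangle\Big|\le C\delta\Big(\sqrt{s\tau}\,\|g\|+\min\{\|g\|,\sqrt s\|\nabla g\|\}\Big). \tag{3.10}$$

Take $g=f-1$. By (3.9), the last term of (3.8) can be absorbed into the left side. Hence
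$$\|f-1\|\le C\delta(1+\sqrt{s\tau})\le C(\delta+\delta^2\tau),$$
which is (i). If $\delta\tau\le1$, then $\delta\le s\le34\delta$ and $\|f-1\|\le C\delta$. Substituting these into (3.8), the middle bound of (3.9), and (3.10) proves (ii).

*Proof of (iii).* By (i) and (3.4), $\|f\|\le C$. Let $j=\lceil4\tau q/s\rceil$ and $T=js\le5\tau q$. For a Borel set $A$, put $u=K^j\mathbf 1_A-\tilde\pi(A)$. Then $|u|\le1$ and $\tilde\pi(u)=0$, so $|\pi(u)|\le\|f-1\|\,{\rm sd}(u)$. By (3.7), $\|u\|\le Ce^{-T/(4\tau)}$.

Iterate the first inequality of (3.6), and use $j\delta^2\le T/(16\tau)$ and (3.1):
$$|K^{2j}(x,A)-\tilde\pi(A)|^2\le e^{j\delta^2}P_T(u^2)(x)\le Ce^{-7T/(16\tau)}e^\beta(|x|+b).$$
Let $\mu$ be the law of $Y_{nh-2T}$. Every $\mu Q^i$ is tame, so (K2) and telescoping give ${\rm TV}(\mu Q^{2j},\mu K^{2j})\le2je^{-q}$. For $C_0$ large in (3.3), we conclude that
$${\rm TV}(p^{(n)},\tilde\pi)\le\frac{10\tau q}h\,e^{-q}+C\sqrt{e^\beta b}\;e^{-7q/8}\le e^{-q/2}.$$
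Both laws have fourth moment at most $Cb^4$. For $\tilde\pi$ this follows from $\|f\|\le C$ and $q\ge8$. A maximal coupling now gives $W_2^2(p^{(n)},\tilde\pi)\le Cb^2e^{-q/4}\le h^2$. ∎

We state the two theorems in the original units. For $0<\varepsilon\le m^{-1/2}$, put
$$\Lambda=2+MR^2+\log\frac{\kappa d}{\sqrt m\,\varepsilon}.$$

**Theorem 3.5** There are universal constants $c,C>0$ such that the following holds. Assume (A1)–(A3), let $0<\varepsilon\le m^{-1/2}$, and start LMC at a point $x^{(0)}$ with $|x^{(0)}|\le R$. If
$$h=\frac{c\,\sqrt m\,\varepsilon\,e^{-\beta/2}}{M\kappa\Lambda^2\sqrt d}\qquad\text{and}\qquad n\ge C\Lambda^4\kappa^2\exp\Big(\frac3{32}\Big(1-\frac mM\Big)^2MR^2\Big)\frac{\sqrt d}{\sqrt m\,\varepsilon},$$
then $W_2(p^{(n)},\pi)\le\varepsilon$.

**Proof of Theorem 3.5** Take $M=1$, and write $c_*\le1/3$ for the constant in $h$. We have $\tau\le C\kappa\Lambda e^\beta$ and $q\le C\Lambda\log(1/c_*)$. Consequently
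$$\delta\sqrt\tau\le Cc_*\log(1/c_*)\,\frac{\varepsilon}{\sqrt{\kappa\Lambda}}. \tag{3.11}$$
Since $\varepsilon\le\sqrt\kappa$, condition (3.4) holds when $c_*$ is small. Let $\tilde\pi=f\pi$ be given by Proposition 3.4. There are two cases.

*Case 1: $\delta\tau\le1$.* Here $\|f-1\|\le C\delta$. Peyre's inequality [20] states that
$$W_2(\nu,\pi)\le2\sup\{\nu(g)-\pi(g):\|\nabla g\|\le1\}.$$
Together with the spectral gap, it gives $W_2(\tilde\pi,\pi)\le2\sqrt\tau\|f-1\|\le C\delta\sqrt\tau$.

*Case 2: $\delta\tau>1$.* Here $\|f-1\|\le C\delta^2\tau$, so (2.2) gives $W_2(\tilde\pi,\pi)\le C\sqrt{\kappa\Lambda}\,\delta\sqrt\tau$.

In both cases (3.11) yields $W_2(\tilde\pi,\pi)\le\varepsilon/2$ for small $c_*$, and also $h\le\varepsilon/2$. With $c_*$ now fixed, the hypothesis on $n$ implies $nh\ge10\tau q$ when $C$ is large. Proposition 3.4(iii) and the triangle inequality finish the proof. ∎

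To discuss optimality, fix $M,m,R,d$. Call a pair $(h,n)$ *$\varepsilon$-admissible* if $W_2(p^{(j)},\pi)\le\varepsilon$ for all $j\ge n$, all $U$ satisfying (A1)–(A3), and all $|x^{(0)}|\le R$. This is the kind of guarantee stated in Theorem 3.5 and in [8, Theorem 3.3].

**Theorem 3.6** There are universal constants $c,C>0$ such that the following holds. If $d\ge2$, $\kappa\ge2$, $MR^2\ge C$ and $\sqrt M\varepsilon\le c\Lambda^{-6}$, then every $\varepsilon$-admissible pair satisfies
$$n\ge c\,\Lambda^{-8}\sqrt d\,\min\Big\{\frac{e^{3\beta/2}}{\sqrt M\,\varepsilon},\ \frac{e^\beta}{M\varepsilon^2}\Big\}.$$

**Proof of Theorem 3.6** Take $M=1$ and put $\theta=h\sqrt d$. We bound $nh$ from below and $\theta$ from above.

*Step 1: a Gaussian target.* For $U=|x|^2/2$, the variance of the iterates diverges if $h\ge2$. Otherwise their law tends to $\mathcal N(0,(1-h/2)^{-1}I)$, whose distance from $\pi$ is at least $h\sqrt d/4$. Hence
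$$\theta\le4\varepsilon. \tag{3.12}$$

*Step 2: a family of double wells.* Let $w_0$ be a large universal constant, let $w_1=\sqrt\beta-5/\sqrt\beta$, and let $w\in[w_0,w_1]$. Define
$$V_0(z)=\begin{cases}w^2-z^2/2,&|z|\le w,\\(|z|-2w)^2/2,&|z|>w.\end{cases}$$
Let $V$ be the convolution of $V_0$ with an even smooth probability density supported in $[-1,1]$. Then $V$ is even, $|V-V_0|\le\frac12$, $|V''|\le1$ and $|V'(z)-z|\le2w$. Also $V''(z)=1$ for $|z|\ge w+1$.

Write $x=(z,y)\in\mathbb R\times\mathbb R^{d'}$ with $d'=d-1$, and put $\omega=w^{-2}$. Fix a smooth odd function $\sigma:\mathbb R\to[-1,1]$ equal to 1 on $[1,\infty)$. Fix a smooth function $\vartheta$ equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$, with $\vartheta'>0$ on $(0,1)$. Set
$$G(y)=\vartheta\Big(\frac{(1-\omega)|y|^2-d'}{\sqrt{d'}}\Big).$$
On the support of $\nabla G$, $|y|^2$ is comparable to $d'$. So $|\nabla G|$ and $|\nabla^2G|_{\rm op}$ are bounded by a universal constant. Choose a universal $c_0\in(0,1]$ so that the Hessian of $c_0\sigma(z)G(y)$ has operator norm at most 1. Define
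$$U^0_w=V(z)+\tfrac12|y|^2,\qquad U_w=(1-\omega)U_w^0+\omega c_0\,\sigma(z)G(y).$$

Both potentials have the smoothness assumed in Section 2 and satisfy (A1) and (A2). With $r=|x-x'|$, both also satisfy
$$\langle\nabla U(x)-\nabla U(x'),x-x'\rangle\ge(1-2\omega)r^2-4wr. \tag{3.13}$$
We have $(1-m)R=4\sqrt\beta$ and $R\le8\sqrt\beta$. So (A3) follows if $w+4\sqrt\beta/w^2\le\sqrt\beta$. For large $\beta$ this holds at $w_0$ and $w_1$, and hence on $[w_0,w_1]$ by convexity.

*Step 3: the running time.* Use $U_w^0$ with $w=w_1$, and start at $(2w,0)$. In this step, $Y$ and $B$ denote first coordinates. Suppose that $nh\le c_2e^{w^2}$, where $c_2\le1$ is small.

Let $\zeta$ be the first time that $|B_t-B_{\underline t}|\ge1/(4w)$. By (3.12) and the hypothesis on $\varepsilon$, $hw^4$ is at most a small constant. Hence
$$\mathbb P(\zeta\le nh)\le4h^{-1}e^{w^2}\exp\big(-1/(32w^2h)\big)\le1/8.$$
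If $t<\zeta$ and $Y_t\in[0,2w]$, then
$$|Y_t-Y_{\underline t}|\le h\big(2w+|Y_t-Y_{\underline t}|\big)+\sqrt2/(4w).$$
So at such times the drift of $Y$ differs from $-V'(Y_t)$ by at most $1/w$.

Put $\tilde V(z)=V(z)+z/w$ and
$$\psi(z)=\int_z^{2w}\!\!\int_u^{2w}e^{\tilde V(u)-\tilde V(a)}\,da\,du\quad(0\le z\le2w),\qquad\psi(z)=0\quad(z>2w).$$
This function is nonnegative, $C^1$ and piecewise $C^2$. It satisfies $\psi''-V'\psi'+|\psi'|/w=1$ on $(0,2w)$, and $\psi(0)\ge ce^{w^2}$. By Itô's formula and optional stopping, $Y$ hits 0 by time $\zeta\wedge nh$ with probability at most $nh/\psi(0)\le1/8$.

Thus $\mathbb P(Y_{nh}\le0)\le1/4$, while $\pi(z\le-1)\ge0.45$. This forces $W_2^2(p^{(n)},\pi)\ge0.2$, contradicting admissibility. Since $w_1^2\ge\beta-10$, we conclude that
$$nh\ge ce^\beta. \tag{3.14}$$

*Step 4: the first-order bias between the wells.* Now let $\pi$ be the target of $U_w$. Its density is within a factor $e^{2\omega}$ of the symmetric product density proportional to $e^{-(1-\omega)U_w^0}$. Therefore
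$$|\pi(\sigma)|\le C\omega,\qquad\pi(|z|\le2)\le Ce^{-w^2},\qquad\pi(|z|\le w+1)\le Ce^{-w^2/3}. \tag{3.15}$$
Integration by parts in $y$ gives
$$\mathbb E_\pi[\Delta G\mid z]=(1-\omega)\,\mathbb E_\pi[y\cdot\nabla G\mid z]+O(\omega).$$
Here $y\cdot\nabla G$ is comparable to $\sqrt{d'}$ times the value of $\vartheta'$ at the argument defining $G$. Under the product measure, $(1-\omega)|y|^2$ has the $\chi^2_{d'}$ law. The numbers $\mathbb E\,\vartheta'((\chi^2_{d'}-d')/\sqrt{d'})$ are positive for each $d'$ and have a positive limit, by the central limit theorem. For $w_0$ large it follows that
$$c\sqrt d\le\mathbb E_\pi[\Delta G\mid z]\le C\sqrt d.$$

Recall that $\rho=\frac12(\Delta U_w+LU_w)$. We have $\langle LU_w,\sigma\rangle=-\pi(\sigma'\partial_zU_w)$ and
$$\Delta U_w=(1-\omega)(V''+d')+\omega c_0(\sigma''G+\sigma\Delta G).$$
The functions $\sigma'\partial_zU_w$, $V''-1$ and $\sigma''G$ are bounded by $C$ and vanish for $|z|>w+1$. Also $\sigma(\sigma-\pi(\sigma))\ge\frac12$ for $|z|\ge1$. By (3.15),
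$${\rm Cov}_\pi(\rho,\sigma)=\frac{\omega c_0}2\,\pi\big(\sigma(\sigma-\pi(\sigma))\Delta G\big)+O(e^{-w^2/3})\ge\frac{c\sqrt d}{w^2}\ge\frac{c\sqrt d}{\Lambda}. \tag{3.16}$$

We also need an upper bound on the change of $\sigma$. If $|z|>2$ and $\sigma(z')\ne\sigma(z)$, then $|z-z'|\ge1$. Split an optimal coupling according to whether its $\pi$-distributed point has $|z|\le2$. By (3.15), every law $\nu$ satisfies
$$|\nu(\sigma)-\pi(\sigma)|\le C\big(e^{-w^2/2}W_2(\nu,\pi)+W_2^2(\nu,\pi)\big). \tag{3.17}$$

*Step 5: the step size.* We claim that
$$\theta\le C\Lambda^8\max\{\varepsilon e^{-\beta/2},\varepsilon^2\}. \tag{3.18}$$
We may assume $\theta\ge\varepsilon^2$, so that $\log(1/h)\le C\Lambda$. For a small universal $c_3$, choose $w$ by
$$e^{w^2}=\min\{e^{w_1^2},\ c_3\Lambda^{-6}/\theta\}.$$
By (3.12) and the hypothesis on $\varepsilon$, we have $w\ge w_0$.

By (3.13), $U_w$ also satisfies (A3) with the parameters $m'=1/2$ and $R'=8w/(1-4\omega)$. The corresponding value of $\beta$ is $w^2/(1-4\omega)^2=w^2+O(1)$. We apply Proposition 3.4 with these parameters. They give $\delta\le C\Lambda\theta$ and $\tau\le C\Lambda e^{w^2}$, hence
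$$\delta\tau\le Cc_3,\qquad\delta^{3/2}\sqrt\tau\le C\sqrt{c_3}\,\theta/\Lambda.$$
For $c_3$ small, (3.4) holds and $\delta\tau\le1$. Proposition 3.4(ii) and (3.16) then give $|\tilde\pi(\sigma)-\pi(\sigma)|\ge c\theta/\Lambda$.

On the other hand, admissibility and Proposition 3.4(iii) give $W_2(\tilde\pi,\pi)\le\varepsilon+h\le5\varepsilon$. So (3.17) implies
$$\theta\le C\Lambda\big(\varepsilon e^{-w^2/2}+\varepsilon^2\big).$$
If $w=w_1$, this proves (3.18). Otherwise it reads $\theta\le C\Lambda^4\varepsilon\sqrt\theta+C\Lambda\varepsilon^2$, which gives $\theta\le C\Lambda^8\varepsilon^2$. So (3.18) holds in both cases.

Since $n=(nh)\sqrt d/\theta$, the theorem follows from (3.14) and (3.18). ∎

**Remark 3.7** In the original units, under the hypotheses of Theorem 3.6 and for $\sqrt M\varepsilon\le e^{-\beta/2}$, the upper and lower bounds differ by a factor of at most $C\Lambda^{12}\kappa^{5/2}$. In particular, fix $d\ge2$ and $\kappa\ge2$, take $\sqrt M\varepsilon=e^{-\beta/2}$, and let $MR^2\to\infty$. This shows that the constant $\frac3{32}(1-m/M)^2$ in Theorem 3.5 cannot be lowered, whatever constant step size and whatever powers of $\Lambda$, $\kappa$ and $d$ are allowed. For $\sqrt M\varepsilon>e^{-\beta/2}$ the bounds differ by a further factor $\sqrt M\varepsilon\,e^{\beta/2}$, and we do not claim that Theorem 3.5 is tight in that range.
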